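# The Price of Trimming Clean Data: A $k^{7/4}$ Law for Support Recovery with Non-convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust LASSO studied by Maurya, Barik and Honorio (2026) discards a proportion of the samples and is solved only to a KKT point. We ask what this costs when no sample is corrupted. Consider a $k$-sparse model with Gaussian noise of level $\sigma$, an incoherent sub-Gaussian design, and a fixed trimming proportion. We prove that all KKT points have the true signed support when the regularization parameter lies, up to constants, between $\sigma(n^{-1/2}+k/n)\log(np)$ and $\sigma k^{-3/4}$. Neither the term $k/n$ nor the ceiling $k^{-3/4}$ can be removed, and the worst-case sample complexity is $k^{7/4}$ up to logarithms. Making a vanishing proportion of the sample weights fractional reduces the exponent to $3/2$. We also show that the tolerable proportion of corrupted labels is $k^{-3/4}$, up to a logarithm.

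## 1 INTRODUCTION

Sparse least trimmed squares (Alfons et al., 2013) fits the LASSO to the $(1-\varepsilon)n$ samples that it can fit best. The number of outliers is rarely known, so $\varepsilon$ is usually a conservative constant such as $1/4$. The problem is non-convex, and solvers return one of its many Karush-Kuhn-Tucker (KKT) points.

For the ordinary LASSO with Gaussian design, order $k\log p$ samples suffice for support recovery (Wainwright, 2009). Under population incoherence, the same primal-dual witness method gives $k^3\log p$ for the logistic loss (Ravikumar et al., 2010). The theory of stationary points in Loh and Wainwright (2017), Loh (2017) and Mei et al. (2018) requires a smooth loss. For trimmed losses, Bhatia et al. (2015) and Yang et al. (2018) bound the estimation error. The closest work is Maurya et al. (2026), which follows Barik and Honorio (2023). It states exact support recovery for every integral KKT point when $n\gtrsim k^3\log p/(\varepsilon\log\varepsilon^{-1})^2$. Its proof needs $\sqrt k\,\varepsilon\log\varepsilon^{-1}$ to be small, which excludes a fixed $\varepsilon$ as $k$ grows.

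**Motivation.** In classical estimation, trimming clean Gaussian data costs a constant factor in efficiency. We determine the corresponding cost for support recovery, under the requirement of Maurya et al. (2026) that any integral KKT point be acceptable. We know of no earlier upper or lower bound of this kind for fixed $\varepsilon$ and growing $k$.

### 1.1 Main contributions and discussion

1. **Exact support recovery:** For a suitable penalty $\lambda$, all KKT points have the true signed support once $n\gtrsim k^{7/4}\log(np)+k^{3/2}\log^2(np)$ (Theorem 1). No integrality, initialization or side constraint is needed.

2. **A matching lower bound:** There is one design with identity covariance on which every $\lambda$ admits a wrong integral KKT point, whenever $k\log^4k\le n\lesssim k^{7/4}/\log^{5/4}k$ (Theorem 2). This holds however strong the signal is. Two effects combine:

   (a) Shrinkage bias changes which samples are trimmed. This correlates the retained residuals with an irrelevant feature at order $(\lambda\sqrt k)^3/\sigma^2$, and forces $\lambda\lesssim\sigma k^{-3/4}$.

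   (b) A retained sample pulls the fit toward itself by about $\sigma k/n$. This can lock in a spurious coefficient of that size, and forces $\lambda\gtrsim\sigma k/n$ up to a logarithm.

3. **Algorithmic contribution:** A black-box step that softens the cutoff repairs any KKT point when $n\gtrsim k^{3/2}\log^2(np)$ (Theorem 3).

4. **Corruption in labels:** With fixed $\varepsilon$, the proportion of adversarial labels that can be tolerated is $k^{-3/4}$, up to a logarithm (Theorem 4).

## 2 DATA GENERATION PROCESS

We observe
$$y_i=\langle X_i,\theta^*\rangle+e_i,\qquad i\in[n].$$
The rows $X_i\in\mathbb R^p$ of the matrix $X$ are i.i.d. and centered, with covariance $\Sigma$. They satisfy $\|\langle X_i,v\rangle\|_{\psi_2}\le K\|v\|$, where $\|\cdot\|$ is the Euclidean norm. The $e_i$ are i.i.d. $N(0,\sigma^2)$ and independent of $X$. The vector $\theta^*$ has support $S$ of size $k\ge1$ and signs $s=\operatorname{sign}(\theta^*_S)$. We call $\theta$ *correct* if $\operatorname{sign}(\theta)=\operatorname{sign}(\theta^*)$.

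Fix $\varepsilon\in(0,1/2)$ with $m=(1-\varepsilon)n$ an integer, and put $\ell=\log(np)$. Let $f$ be the standard normal density, and define $t_\varepsilon$ by $P(|N(0,1)|>t_\varepsilon)=\varepsilon$. Positive constants $c,C$ depend only on $K$, $\varepsilon$ and the parameters $\alpha,\kappa$ of Section 4. Until Section 6, no sample is corrupted. Our question is:

*For which $n$ and $\lambda$ is every KKT point of the trimmed problem correct?*

## 3 THE NON-CONVEX PROBLEM

Up to rescaling $\lambda$ by $1-\varepsilon$, the problem of Maurya et al. (2026) is
$$\min_{\theta\in\mathbb R^p,\ b\in[0,1]^n,\ \sum_ib_i=m}\ \frac1{2n}\sum_{i=1}^nb_i(y_i-\langle X_i,\theta\rangle)^2+\lambda\|\theta\|_1,\qquad\lambda>0.\tag{1}$$
Write $r=y-X\theta$ and $B=\operatorname{diag}(b)$. A feasible pair $(b,\theta)$ is a KKT point exactly when there are a cutoff $t\ge0$ and a subgradient $\zeta\in\partial\|\theta\|_1$ such that
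$$b_i=1\text{ if }|r_i|<t,\qquad b_i=0\text{ if }|r_i|>t,\qquad X^\top Br/n=\lambda\zeta.\tag{2}$$
It is *integral* if $b\in\{0,1\}^n$. The objective is linear in $b$, so some global minimizer is an integral KKT point.

## 4 ESTIMATION AND SUPPORT RECOVERY

**Assumption 1 (Non-degeneracy).** For some $\alpha>0$ and all unit $v\in\mathbb R^p$, $P(|\langle X_1,v\rangle|\ge\alpha)\ge\varepsilon+\alpha$.

**Assumption 2 (Mutual Incoherence).** For some $\kappa\in(0,1]$, $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}s\|_\infty\le1-\kappa$.

**Assumption 3 (Minimum Weight).** For a sufficiently large $C$, $\min_{j\in S}|\theta_j^*|\ge C\lambda(1+\|\Sigma_{SS}^{-1}s\|_\infty)$.

Assumption 1 says that trimming cannot remove all the information about a direction. By the Paley-Zygmund inequality, it holds for small constant $\varepsilon$ whenever the least eigenvalue of $\Sigma$ is bounded below.

**Theorem 1.** *Under Assumptions 1 and 2, the following holds with probability at least $1-1/n$. For every $\lambda$ satisfying Assumption 3 and*
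$$C\sigma\ell\Big(\frac1{\sqrt n}+\frac kn\Big)\le\lambda\le c\,\sigma k^{-3/4},\tag{3}$$
*every KKT point of (1) is correct and satisfies $\|\theta-\theta^*\|_\infty\le C\lambda(1+\|\Sigma_{SS}^{-1}s\|_\infty)$. The window (3) is nonempty when $n\ge C(k^{7/4}\ell+k^{3/2}\ell^2)$.*

For the converse, define the *hard design*. It has $p=k+2$ features $(X_S,W,Z)$, where $X_S\sim N(0,I_k)$, $Z$ is an independent standard normal, and
$$W=\frac{\operatorname{sign}(U)-\sqrt{2/\pi}\,U}{\sqrt{1-2/\pi}},\qquad U=\frac{\langle s,X_S\rangle}{\sqrt k}.$$
Thus $W$ is a dichotomized score with its linear part removed. Here $\Sigma=I$, $\kappa=1$, and $K,\alpha$ are absolute constants (Lemma 4).

**Theorem 2.** *Take the hard design with $k\ge k_0(\varepsilon)$, $n\ge k\log^4k$ and $\min_{j\in S}|\theta^*_j|\ge\sigma$. With probability at least $1-1/n$, the following hold for all $\lambda>0$ simultaneously.*

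*(a) If $\lambda\ge C\sigma\max\{k^{-3/4},\ \ell(n^{-1/2}+k/n)\}$, no KKT point is correct.*

*(b) If $n\le k^2/\log^4k$ and $\lambda\le c\sigma\min\{k/n,k^{-1/2}\}/\sqrt\ell$, some integral KKT point selects $Z$. It is a strict local minimizer.*

*(c) If $n\le ck^{7/4}/\log^{5/4}k$, some integral KKT point is not correct.*

For large $k$, part (a) covers the choice $\lambda\asymp\sigma\sqrt k\,\varepsilon\log\varepsilon^{-1}$ of Maurya et al. (2026). Hence, for signed support recovery, the smallness condition in their proof cannot simply be dropped, even on clean data.

The proof of (b) also works if $W$ is an independent standard normal. So even a standard Gaussian design with the usual $\lambda\asymp\sigma\sqrt{\log p/n}$ has wrong local minimizers until $n$ is nearly $k^2$.

*Proof Overview.* Put $\sigma=1$ and $\Delta=\theta^*-\theta$. The population version of $X^\top Br/n$ is a multiple of $\Sigma\Delta$ plus $O(\|\Delta\|^3)$, and $\|\Delta\|\asymp\lambda\sqrt k$. Incoherence controls only the linear term. For Gaussian designs the remainder is also parallel to $\Sigma\Delta$, as in single index models (Neykov et al., 2016). For the hard design it is not.

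A uniform law of large numbers approximates the empirical gradient to accuracy $\sqrt{k/n}$, whereas we need $n^{-1/2}+k/n$ in each coordinate. We smooth the cutoff at a scale of about $k\ell/n$, where the objective is still locally convex, and build a witness for the smoothed problem. Leave-one-out analysis controls each of its coordinates, and all KKT points lie within a constant multiple of the smoothing scale from it.

For Theorem 2(b), we freeze the coefficient of $Z$ at a small nonzero value and optimize everything else. Optimality under swaps opens a gap of order $k/n$ between retained and trimmed residuals. The gap keeps the retained set unchanged when the coefficient is released. Full proofs are in the supplementary material. □

Several tools are borrowed. The sparsity bound follows Belloni and Chernozhukov (2011), and the leave-one-out expansion follows El Karoui et al. (2013). Smoothing a non-smooth loss is standard in quantile regression (Tan et al., 2022). Swap optimality for trimmed regression goes back to Hawkins (1994).

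## 5 CONSTRUCTING AN ALGORITHM

Maurya et al. (2026) round fractional weights to integral ones. We move in the opposite direction. Fix a nonincreasing $C^2$ function $\chi$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. For a large constant $A$, let
$$\eta=A\ell(k+\ell)/n,\qquad L(x)=\int_0^xu\,\chi\Big(\frac{|u|/\sigma-t_\varepsilon}{\eta}\Big)du .$$

**Algorithm 1** SOFTEN-A-KKT-POINT

1. Obtain any KKT point $(b^0,\theta^0)$ of (1).
2. Return any first-order stationary point of
$$\min_{\|\theta-\theta^0\|\le\sigma/2}\ \frac1n\sum_iL(y_i-\langle X_i,\theta\rangle)+\lambda\|\theta\|_1 .$$

**Theorem 3.** *Let Assumptions 1–3 hold and fix $C\sigma\ell/\sqrt n\le\lambda\le c\sigma k^{-3/4}$. With probability at least $1-1/n$, Algorithm 1 has exactly one possible output, and that output is correct. At most $C\ell(k+\ell)$ of its sample weights $\chi((|r_i|/\sigma-t_\varepsilon)/\eta)$ are fractional.*

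Thus $n\ge Ck^{3/2}\ell^2$ suffices. The exponent $3/2$ also appears in the guarantee of Poon et al. (2019) for the untrimmed square loss with arbitrary signs, in an off-the-grid setting.

## 6 CORRUPTION IN LABELS

We keep $\varepsilon$ fixed and now let an adversary who sees the data replace $o$ labels.

**Theorem 4.** *(a) If $o\le c\lambda n/(\sigma\ell)$, Theorem 1 remains true for all KKT points with $\|\theta\|_0\le cn/\ell$.*

*(b) In the setting of Theorem 2, let $\ell(n^{-1/2}+k/n)\le k^{-3/4}$. There is a randomized adversary such that, with probability at least $1-C/n$, it replaces at most $Cnk^{-3/4}$ labels and no KKT point is correct for any $\lambda$.*

At the top of the window (3), part (a) tolerates a proportion $ck^{-3/4}/\ell$. Its sparsity condition can be checked on the output. The level $k^{-3/4}$ is smaller than the level of roughly $k^{-1/2}$ treated by Maurya et al. (2026), where the trimming proportion matches the corruption.

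## 7 CONCLUSION AND FUTURE DIRECTION

With fixed trimming and Gaussian noise, making every KKT point correct takes $k^{7/4}$ samples in the worst case, up to logarithms. We have not determined the logarithmic factors or the exponent for other noise laws. Theorem 2(b) concerns local minimizers, so it remains open whether the global minimizer of (1) succeeds with about $k^{3/2}$ samples.

## References

Alfons, A., Croux, C., and Gelper, S. (2013). Sparse least trimmed squares regression for analyzing high-dimensional large data sets. *Ann. Appl. Stat.*, 7(1).

Barik, A. and Honorio, J. (2023). Outlier-robust estimation of a sparse linear model using invexity. arXiv:2306.12678.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.*, 39(1).

Bhatia, K., Jain, P., and Kar, P. (2015). Robust regression via hard thresholding. *NeurIPS*.

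El Karoui, N., Bean, D., Bickel, P., Lim, C., and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS*, 110(36).

Hawkins, D. (1994). The feasible solution algorithm for least trimmed squares regression. *Comput. Statist. Data Anal.*, 17(2).

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.*, 45(2).

Loh, P.-L. and Wainwright, M. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.*, 45(6).

Maurya, D., Barik, A., and Honorio, J. (2026). Robust estimation of a sparse linear model: Provable guarantees with non-convexity. *AISTATS*.

Mei, S., Bai, Y., and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 46(6A).

Neykov, M., Liu, J., and Cai, T. (2016). L1-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. *JMLR*, 17.

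Poon, C., Keriven, N., and Peyré, G. (2019). Support localization and the Fisher metric for off-the-grid sparse regularization. *AISTATS*.

Ravikumar, P., Wainwright, M., and Lafferty, J. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.*, 38(3).

Tan, K. M., Wang, L., and Zhou, W.-X. (2022). High-dimensional quantile regression: Convolution smoothing and concave regularization. *JRSS B*, 84(1).

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*, 55(5).

Yang, E., Lozano, A., and Aravkin, A. (2018). A general family of trimmed estimators for robust high-dimensional data analysis. *Electron. J. Stat.*, 12(2).

# Supplementary Material

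## A Formal Statements and Proofs

### A.1 Notation and uniform bounds

By scaling, take $\sigma=1$. Put $\omega=\ell/\sqrt n$ and $\Delta=\theta^*-\theta$, so that $r_i=e_i+\langle X_i,\Delta\rangle$. Let $\mathbf 1_j$ be the $j$-th coordinate vector. Vectors in $\mathbb R^S$ are extended by zero.

The constants $R,t_2,t_1,\rho,D,A,c_0$ are fixed below in this order, with $\rho\le1\le R$ and $0<t_1<t_\varepsilon<t_2$. The hypotheses of each theorem allow us to assume $\omega\sqrt k\le c_0$. Hence $n$ and $\ell$ are large, and
$$1/n\le\eta\le2A\omega^2k\le\omega\sqrt k .$$

For $t\in[t_1,t_2]$, let $\varphi_t(x)=x\chi((|x|-t)/\eta)$, and call $\{x:||x|-t|\le\eta\}$ the *band*. The function $\varphi_t$ is odd, and its supremum and total variation are at most $C$. Also
$$|\varphi_t'|\le1+C\eta^{-1}1_{\rm band},\qquad|\varphi_t''|\le C\eta^{-2}1_{\rm band}.$$
Define
$$G_t(\Delta)=\frac1n\sum_iX_i\varphi_t(e_i+\langle X_i,\Delta\rangle),\qquad\Psi_t(u)=E\varphi_t(e_1+u),\qquad\Gamma_t(\Delta)=E[X_1\Psi_t(\langle X_1,\Delta\rangle)].$$
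The function $\Psi_t$ is odd, with its first three derivatives bounded by $C$. Its slope at zero is $\mu_t=E[e_1\varphi_t(e_1)]\in[c,1]$. For $u\ge0$,
$$\Psi_t(u)=2e^{-u^2/2}\int_0^\infty\varphi_t(x)f(x)\sinh(xu)\,dx\ge\mu_tue^{-u^2/2}.$$
Assumption 1 gives $\Sigma\succeq\alpha^3I$. It also gives $\alpha\le|\langle X_1,v\rangle|\le C$ with probability at least $\varepsilon$, for each unit $v$. Consequently $\Gamma_t$ is $C$-Lipschitz, $\Gamma_t(0)=0$, and for $\|\Delta\|\le R$,
$$\langle\Gamma_t(\Delta),\Delta\rangle\ge c\|\Delta\|^2,\qquad\|\Gamma_t(\Delta)-\mu_t\Sigma\Delta\|\le C\|\Delta\|^3.\tag{4}$$
Moreover $\nabla\Gamma_t(\Delta)\succeq cI$ on a ball $\|\Delta\|\le\rho$ of constant radius.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-(np)^{-20}$ on which $\|e\|^2\le2n$ and the following hold for all $d\ge1$, all $d$-sparse $\Delta$ with $\|\Delta\|\le R$, and all $d$-sparse unit $v$.*

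*(a) $\|Xv\|^2/n\le C(1+d\ell/n)$. If $d\le cn/\ell$, at least $(\varepsilon+\alpha/2)n$ indices have $|\langle X_i,v\rangle|\ge\alpha$.*

*(b) For all $t\in[0,t_2]$, $h\in[0,1]$ and $O\subseteq[n]$,*
$$\sum_{i:\,||r_i|-t|\le h}(1+\langle X_i,v\rangle^2)\le C(nh+d\ell),\qquad\sum_{i\in O}(1+\langle X_i,v\rangle^2)\le C(|O|+d)\ell .$$

*(c) For all $t\in[t_1,t_2]$, $|\langle v,G_t(\Delta)-\Gamma_t(\Delta)\rangle|\le C\sqrt{d\ell/n}$.*

*(d) If $t\in[t_1,t_2]$, $d\le Dk$ and $\|\Delta\|\le\rho$, then $c\le v^\top\nabla G_t(\Delta)v\le C$.*

*The same statement holds with any one fixed sample omitted.*

The proof is in Section B.

### A.2 Localization of KKT points

**Lemma 2.** *On $\mathcal E$, let $\lambda\sqrt k\le c_0$ and let $(b,\theta)$ be a KKT point with cutoff $t$. Suppose that $\lambda\ge\omega$ or $\|\theta\|_0\le2k$. Then*
$$t\in[t_1,t_2],\qquad d:=|S\cup\operatorname{supp}\theta|\le Ck,\qquad\|\Delta\|\le C(\lambda+\omega)\sqrt k\le\rho .$$
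*For every $t'\in[t_1,t_2]$ with $|t'-t|\le1/n$, and every $Dk$-sparse unit $v$,*
$$|\langle v,X^\top Br/n-G_{t'}(\Delta)\rangle|\le C\eta.\tag{5}$$
*The last equation of (2) is needed only on the coordinates $S\cup\operatorname{supp}\theta$.*

*Proof. Coarse bounds.* Put $Q=\|B^{1/2}X\Delta\|/\sqrt n$. Pair (2) with $\Delta$, and use $\langle\zeta,\Delta\rangle\le\|\Delta_S\|_1-\|\Delta_{S^c}\|_1$ and $\|e\|^2\le2n$. This gives
$$Q^2/2+\lambda\|\Delta\|_1\le1+2\lambda\sqrt k\|\Delta\|.\tag{6}$$
Since $\sum_i(1-b_i)=\varepsilon n$, Lemma 1(a) implies
$$c\|v\|\le\|B^{1/2}Xv\|/\sqrt n\le C\|v\|\quad\text{for all }\lfloor cn/\ell\rfloor\text{-sparse }v.\tag{7}$$
If $\|\theta\|_0\le2k$, it follows that $\|\Delta\|\le CQ$. If instead $\lambda\ge\omega$, split $\Delta$ into blocks of size $\lfloor cn/\ell\rfloor$ in decreasing order of magnitude. The blocks after the first have norms summing to at most $C\sqrt{\ell/n}\|\Delta\|_1$, so $\|\Delta\|\le C(Q+\lambda\|\Delta\|_1)$. In both cases, (6) yields $\|\Delta\|\le R$ for a constant $R$, and $\|Br\|\le C\sqrt n$.

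Let $d'=\|\theta\|_0$. Pairing (2) with $\operatorname{sign}(\theta)$ gives $\lambda^2d'\le C(1+d'\ell/n)$, so $d'\le Cn/\ell^2$ when $\lambda\ge\omega$. Thus $d\ell/n$ is small in both cases, and $\|r\|^2\le Cn$.

At least $\varepsilon n$ residuals have $|r_i|\ge t$, so $t\le t_2$ for a constant $t_2$. By Lemma 1(b) with center $0$, fewer than $n/3$ residuals have $|r_i|\le t_1$, for a small constant $t_1$. Hence $t\ge t_1$.

*Fine bounds.* The numbers $b_ir_i$ and $\varphi_{t'}(r_i)$ are bounded by $C$ and agree off the band around $t'$. By Lemma 1(b,c), every unit $v$ supported on $S\cup\operatorname{supp}\theta$ satisfies
$$|\langle v,\lambda\zeta-\Gamma_t(\Delta)\rangle|\le C(\eta+\sqrt{d\ell/n}).$$
Take $v$ parallel to $\Delta$, and then parallel to $\operatorname{sign}(\theta)$. By (4),
$$\|\Delta\|\le C(\lambda\sqrt k+\eta+\sqrt{d\ell/n}),\qquad\lambda\sqrt{d'}\le C(\|\Delta\|+\eta+\sqrt{d\ell/n}).$$
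If $\lambda\ge\omega$, then $\sqrt{\ell/n}\le\lambda/\sqrt\ell$ and $\eta\le\lambda\sqrt k$, so $d\le Ck$. The bound on $\|\Delta\|$ follows in both cases.

These constants do not depend on $D$ or $A$. Fix $D$ so that $d+1\le Dk$, here and in the analogous steps of Sections A.6 and A.7. Lemma 1(b) then gives (5), provided $A\ge D$. □

### A.3 The smoothed witness

Fix deterministic $\lambda\in[0,c_0/\sqrt k]$ and $t\in[t_1,t_2]$, and drop the subscript $t$. On $\mathcal E$, the map $G(\cdot)_S$ is the gradient of a strongly convex function on the ball of radius $\rho$ in $\mathbb R^S$. Also $\|G(0)_S\|\le C\omega\sqrt k$. Therefore
$$G(\delta)_S=\lambda s$$
has a unique solution $\delta$ in that ball, and $\|\delta\|\le C(\lambda+\omega)\sqrt k\le\rho/2$. We call $\delta$ the *witness*, and set $\delta=0$ off $\mathcal E$.

**Lemma 3.** *Fix $j$ and a unit vector $v$ supported on $S\cup\{j\}$. With probability at least $1-C(np)^{-8}$,*
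$$|\langle v,\delta-E\delta\rangle|\le C\omega,\qquad|\langle v,G(\delta)-E\Gamma(\delta)\rangle|\le C\omega+C\eta(\lambda+\omega)\sqrt k .$$

*Proof. Removing one sample.* Fix $i$. Let $G^-$ be $G$ without its $i$-th term, let $\delta^-$ be the witness defined from the other samples, and put $J=\nabla G^-(\delta^-)$. These are independent of $(X_i,e_i)$. Let $\Omega_i$ be the event that:

- the conclusions of Lemma 1 hold with and without sample $i$;
- $\max_l\|X_{l,S}\|^2\le C(k+\ell)$;
- $|\langle X_i,x\rangle|\le C\sqrt\ell\|x\|$ for $x=v$, $J_{SS}^{-1}v_S$, $J_{SS}^{-1}(Jv)_S$, and $J_{SS}^{-1}X_{l,S}$ with $l\ne i$.

By independence, $P(\Omega_i^c)\le C(np)^{-20}$. On $\Omega_i$, put
$$r_i=e_i+\langle X_i,\delta\rangle,\qquad h=-\varphi(r_i)J_{SS}^{-1}X_{i,S}/n .$$
Then $\|h\|\le C\sqrt{k+\ell}/n$ and $\max_{l\ne i}\langle X_l,h\rangle^2\le C\ell(k+\ell)/n^2\le C\eta/n$. By Taylor's formula and Lemma 1(b), every unit $u$ supported on $S\cup\{j\}$ satisfies
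$$|\langle u,G^-(\delta^-+h)-G^-(\delta^-)-Jh\rangle|\le C\eta^{-2}\cdot\eta\cdot\eta/n=C/n .$$
The equations defining the two witnesses give $G^-(\delta)_S=(G^-(\delta^-)+Jh)_S$. Strong convexity now implies
$$\|\delta-\delta^--h\|\le C/n.\tag{8}$$
On $\Omega_i$, each of $\langle v,h\rangle$, $\langle v,Jh\rangle$ and $\langle v,X_i\rangle/n$ is $O(\sqrt\ell/n)$. Using Lemma 1(d), we conclude that
$$|\langle v,\delta-\delta^-\rangle|+|\langle v,G(\delta)-G^-(\delta^-)\rangle|\le C\sqrt\ell/n .$$

*Concentration.* Let $F$ be $\langle v,\delta\rangle$ or $\langle v,G(\delta)\rangle$, and let $F^-$ be its version without sample $i$. Both have second moment at most $C$. Write $E_i$ for expectation given the first $i$ samples. The $i$-th Doob increment of $F$ equals $(E_i-E_{i-1})(F-F^-)$.

Split $F-F^-$ into its parts on $\Omega_i$ and on $\Omega_i^c$. The first parts form a martingale with increments at most $C\sqrt\ell/n$. The second parts contribute at most $Cn(np)^{-10}$ in $L^1$. The inequalities of Azuma and Markov give $|F-EF|\le C\omega$ with the stated probability.

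*Bias.* Put $u=\langle X_i,\delta^-\rangle$ and $\gamma=X_{i,S}^\top J_{SS}^{-1}X_{i,S}/n$. Reset $\gamma$ to $0$ if it is undefined or lies outside $[0,C(k+\ell)/n]$; this does not happen on $\Omega_i$. Neither $u$ nor $\gamma$ depends on $e_i$. On $\Omega_i$, (8) gives
$$r_i+\gamma\varphi(r_i)=e_i+u+\xi,\qquad|\xi|\le\xi_0:=C\sqrt{k+\ell}/n .$$
Since $\gamma\|\varphi'\|_\infty\le1/2$, the map $x\mapsto x+\gamma\varphi(x)$ has an odd increasing inverse $\pi$, with $|\pi(x)-x|\le C\gamma$. Thus $\varphi(r_i)=(\varphi\circ\pi)(e_i+u+\xi)$.

Any function $g$ of total variation $V$ satisfies $\int\sup_{|y-x|\le a}|g(y)-g(x)|\,dx\le2aV$. We use this twice. First, deleting $\xi$ changes the expectation over $e_i$ by at most $C\xi_0$. Second, the odd function $g=\varphi\circ\pi-\varphi$ has $\|g\|_{L^1}\le C\gamma$, so
$$|E_{e_i}g(e_i+u)|=\Big|\int g(x)\big(f(x-u)-f(x)\big)dx\Big|\le C\gamma|u| .$$
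Multiply by $\langle v,X_i\rangle$ and take expectations. The event $\Omega_i^c$ contributes at most $C(np)^{-10}$, and we obtain
$$E[\langle v,X_i\rangle\varphi(r_i)]=\langle v,E\Gamma(\delta^-)\rangle+O\big(\xi_0+\eta(\lambda+\omega)\sqrt k\big).$$
Finally, $E\|\delta-\delta^-\|\le C\xi_0\le C\omega$ and $\Gamma$ is Lipschitz. Averaging over $i$ completes the proof. □

Define $v_j=\Sigma_{SS}^{-1}\mathbf 1_j$ for $j\in S$, and $v_j=\mathbf 1_j-\Sigma_{SS}^{-1}\Sigma_{Sj}$ for $j\notin S$. These vectors have norm at most $C$. Take a grid of mesh $1/n$ in $[0,c_0/\sqrt k]\times[t_1,t_2]$. Let $\mathcal G$ be the event that $\mathcal E$ holds and that Lemma 3 holds at all grid points, in all the directions $\mathbf 1_j$ and $v_j$. Then $P(\mathcal G^c)\le n^{-2}$.

### A.4 Proof of Theorem 1

*Step 1: the witness is correct.* This step uses only $C\omega\le\lambda\le ck^{-3/4}$. Work on $\mathcal G$ at a grid point $(\lambda,t)$. The vector $(\Sigma v_j)_S$ equals $\mathbf 1_j$ for $j\in S$ and vanishes otherwise. Since $\eta\sqrt k\le2A\lambda^2k^{3/2}$, Lemma 3 and (4) give
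$$|\langle v_j,G_t(\delta)-\mu_t\Sigma\delta\rangle|\le C(\omega+\lambda^3k^{3/2})\le\kappa\lambda/2 .$$
For $j\in S$, this yields $|\delta_j|\le C\lambda(1+\|\Sigma_{SS}^{-1}s\|_\infty)$. For $j\notin S$, Assumption 2 yields $|G_t(\delta)_j|\le(1-\kappa/2)\lambda$. Hence $\tilde\theta=\theta^*-\delta$ is correct, and $\tilde\zeta=G_t(\delta)/\lambda$ lies in $\partial\|\tilde\theta\|_1$.

*Step 2: all KKT points are near a witness.* Let $\lambda$ satisfy (3), and let $(b,\theta)$ be a KKT point with cutoff $t$. Lemma 2 applies. Let $\delta$ be the witness at the nearest grid point $(\lambda',t')$. By Lemma 1(d), (5) and $|\lambda-\lambda'|\le1/n$,
$$c\|\Delta-\delta\|^2\le\langle G_{t'}(\Delta)-G_{t'}(\delta),\Delta-\delta\rangle\le-\lambda'\langle\zeta-\tilde\zeta,\theta-\tilde\theta\rangle+C\eta\|\Delta-\delta\|.\tag{9}$$
Subdifferentials are monotone, so $\|\Delta-\delta\|\le C\eta$. Applying (5) and Lemma 1(d) again gives $|\lambda\zeta_j-\lambda'\tilde\zeta_j|\le C\eta$ for all $j$.

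By (3), $\eta$ is at most a small multiple of $\kappa\lambda$. Thus $|\zeta_j|<1$, and hence $\theta_j=0$, for all $j\notin S$. The $\ell_\infty$ bound follows from Step 1, and Assumption 3 gives the signs. □

### A.5 Proof of Theorem 2

All $o(1)$ terms are uniform as $k\to\infty$. Each event used below fails with probability $O(n^{-2})$.

**Part (a).** We prove the stronger claim that no KKT point is correct if
$$\lambda\ge C\omega\qquad\text{and}\qquad\lambda^3k^{3/2}\ge C(\lambda+\omega+\eta).\tag{10}$$
Suppose $(b,\theta)$ is a correct KKT point. We will use stationarity only in the coordinates $S$ and $W$.

*Case $\lambda\sqrt k\le c_0$.* Lemma 2 applies. Let $\delta$ be the witness at the nearest grid point $(\lambda',t')$. Both $\Delta$ and $\delta$ are supported on $S$, and $\zeta_S=s$. So (5) and Lemma 1(d) give $\|\Delta-\delta\|\le C\eta$. With Lemma 3,
$$(X^\top Br/n)_j=E\Gamma_{t'}(\delta)_j+O(\omega+\eta),\qquad j\notin S,\tag{11}$$
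where the expectation is taken with the grid point held fixed.

For a fixed value of $\delta$ and a fresh sample $(X_0,e_0)$, let $\nu=(1+\|\delta\|^2)^{1/2}$ and $g=(e_0+\langle X_0,\delta\rangle)/\nu$. Then $g$ is standard normal, and its correlation with $U$ is $\tau=\langle s,\delta\rangle/(\nu\sqrt k)$. Gaussian regression gives $\Gamma_{t'}(\delta)_S=\bar\mu\delta$ for some $\bar\mu\in[c,1]$.

On $\mathcal E$, Lemma 1(c) gives $\|\bar\mu\delta-\lambda's\|\le C\omega\sqrt k$, so $\tau\ge\lambda\sqrt k/4$. By Lemma 4, $\Gamma_{t'}(\delta)_W\ge c\lambda^3k^{3/2}$ on $\mathcal E$. Off $\mathcal E$ it is zero. Now (10) and (11) give $(X^\top Br/n)_W>\lambda$, which contradicts (2).

*Case $\lambda\sqrt k>c_0$.* Let $\nu=(1+\|\Delta\|^2)^{1/2}$. Then $g_i=r_i/\nu$ is the projection of the standard Gaussian vector $(e_i,X_{i,S})$ on the unit vector $(1,\Delta)/\nu$. By the Vapnik-Chervonenkis inequality, the empirical distribution functions of all such projections are within $o(1)$ of the normal one. Therefore $t/\nu=t_\varepsilon+o(1)$. The numbers $b_ig_i$ and $\varphi_{t_\varepsilon}(g_i)$ are then bounded, and they agree for all but $o(n)$ indices.

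The net argument for Lemma 1(c) applies unchanged to these projections. Together with Cauchy-Schwarz and Lemma 1(a), it gives
$$\big\|X^\top Br/(n\nu)-E[X_0\varphi_{t_\varepsilon}(g)]\big\|=o(1),$$
where $g$ is the same projection of a fresh sample. On $S$ this reads $\|\lambda s-\mu_{t_\varepsilon}\Delta\|=o(\nu)$.

Hence $c\le\lambda\sqrt k/\nu\le2$. For the lower bound, use $\|\Delta\|/\nu\ge1/2$ if $\nu\ge2$, and $\lambda\sqrt k>c_0$ otherwise. It follows that $\langle s,\Delta\rangle/(\nu\sqrt k)\ge c$. By Lemma 4, the coordinate $W$ gives $\lambda/\nu\ge c-o(1)$. This contradicts $\lambda/\nu\le2/\sqrt k$.

**Part (b).** Put $\mu_*=E[e_1^21\{|e_1|\le t_\varepsilon\}]=1-\varepsilon-2t_\varepsilon f(t_\varepsilon)$. At any KKT point, $r^\top Br$ is the sum of the $m$ smallest $r_i^2$, and the square root of this sum is $1$-Lipschitz in $r$. Therefore
$$\|\Delta\|=o(1)\quad\Longrightarrow\quad e^\top Br/n=\mu_*+o(1).\tag{12}$$
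Let $w=c_1\min\{k/n,k^{-1/2}\}/\sqrt\ell$ with $c_1$ small. In the given range, $\ell\asymp\log k$ and $\sqrt{\ell/n}=o(w)$. Assume $\lambda\le t_\varepsilon f(t_\varepsilon)w$, and round $\lambda$ up to a multiple $\lambda'$ of $n^{-2}$. The probability bounds below include a union bound over $\lambda'$.

*Step 1: freeze a spurious coefficient.* Write $X=(\bar X,z)$, where $z$ is the column of $Z$. Put
$$e'=e-wz,\qquad z'=z+we,\qquad\text{so that}\qquad z=(z'-we')/(1+w^2).$$
Then $\bar X$, $e'$ and $z'$ are independent. Let $(b,\theta')$ be an integral global minimizer of (1) for the design $\bar X$, response $y-wz$ and penalty $\lambda'$, chosen as a function of $(\bar X,e')$. Denote its residual by $r'$ and its subgradient by $\zeta'$. This is a clean model with noise $e'$. By Lemma 2, its estimation error is $o(1)$, and its largest retained $|r'_i|$ lies in $[c,C]$.

*Step 2: a gap at the cutoff.* Let $i$ index that largest retained residual. Let $j$ be a trimmed index with $|r_j'|\le|r_i'|+1$. Swapping $i$ and $j$ raises the objective by $(r_j'^2-r_i'^2)/(2n)$. After the swap, the gradient of the objective in the coordinates $S$ is
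$$a=(r_i'X_{i,S}-r_j'X_{j,S})/n .$$
All rows satisfy $\|X_{i,S}\|^2=(1+o(1))k$, and distinct rows satisfy $|\langle X_{i,S},X_{j,S}\rangle|\le C\sqrt{k\ell}$. Hence $\|a\|^2\asymp k/n^2$. The step $-a/C$ preserves the signs on $S$ and lowers the objective by at least $ck/n^2$. Global optimality therefore forces
$$\min_{b_j=0}|r_j'|-\max_{b_i=1}|r_i'|\ge ck/n.\tag{13}$$

*Step 3: release the coefficient.* Keep $b$ fixed, and let $\theta=(\bar\theta,\theta_Z)$ minimize the objective of (1) for the actual data and penalty $\lambda$. It is unique by (7). Let $(\bar\zeta,\zeta_Z)$ be its subgradient, and set
$$u=w-\theta_Z,\qquad v=\bar\theta-\theta',\qquad M=\bar X^\top B\bar X/n,\qquad q=\bar X^\top Bz/n .$$
Then $cI\preceq M\preceq CI$ and $r=r'+uz-\bar Xv$. Stationarity reads
$$Mv=uq-\lambda(\bar\zeta-\zeta')+\xi,\qquad\lambda\zeta_Z=\frac{z^\top Br'}n+u\frac{z^\top Bz}n-\langle q,v\rangle,\tag{14}$$
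where $\xi=(\lambda'-\lambda)\zeta'$ satisfies $\|\xi\|\le w^2$.

Condition on $(\bar X,e')$. Gaussian tail bounds for $z'$, together with (12), give
$$z^\top Br'/n=-w(\mu_*+o(1)),\qquad z^\top Bz/n=1-\varepsilon+o(1),\qquad\|q\|=o(1).$$
They also give
$$|\langle x,q\rangle|\le C(\sqrt{\ell/n}+w)\|x\|\le Cw\|x\|\quad\text{for }x=M^{-1}\mathbf 1_W\text{ and all }x=M^{-1}\bar X_i.\tag{15}$$
Monotonicity of the subdifferential in (14) yields $\|v\|\le C(|u|\|q\|+w^2)$. Hence
$$\lambda\zeta_Z=u(1-\varepsilon+o(1))-w(\mu_*+o(1)).$$
It follows that $|u|\le Cw$. If $\theta_Z$ were zero, the right side would equal $(2t_\varepsilon f(t_\varepsilon)+o(1))w$, which exceeds $\lambda$. Thus $\theta_Z\ne0$.

*Step 4: the retained set is unchanged.* Since $\|v\|=o(1)$, both $\bar\zeta$ and $\zeta'$ equal $s$ on $S$. So $\lambda(\bar\zeta-\zeta')=\beta\mathbf 1_W$ for a scalar $\beta$ with $\beta v_W\ge0$. By (14) and (15),
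$$\beta^2(M^{-1})_{WW}\le\beta\,\big(M^{-1}(uq+\xi)\big)_W\le C|\beta|w^2 .$$
Thus $|\beta|\le Cw^2$. As $\|\bar X_i\|\le C\sqrt k$, the same two displays give $|\langle\bar X_i,v\rangle|\le C\sqrt k\,w^2\le Cw$. With $\|z\|_\infty\le C\sqrt\ell$, we obtain
$$\|r-r'\|_\infty\le Cw\sqrt\ell\le Cc_1k/n,$$
where $C$ does not depend on $c_1$. For small $c_1$, this is less than half the gap in (13). So $b$ retains exactly the $m$ smallest $|r_i|$, with a strict gap. Hence $(b,\theta)$ is an integral KKT point and a strict local minimizer.

**Part (c).** Part (b) covers $\lambda\le t_\varepsilon f(t_\varepsilon)w$. For larger $\lambda$ it suffices to verify (10), because an integral KKT point always exists. In the given range, $w/\omega\to\infty$ and $\max\{w,\omega\}\le\eta\le C\ell k/n$. So it is enough that $w^3k^{3/2}/\eta$ be a sufficiently large constant.

If $n\ge k^{3/2}$, this ratio is at least $ck^{7/2}/(n^2\ell^{5/2})$, which is large by the upper bound on $n$. If $n<k^{3/2}$, it is at least $cn/(k\ell^{5/2})$, which is large because $n\ge k\log^4k$. □

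### A.6 Proof of Theorem 3

Add $(\lambda,t_\varepsilon)$ to the grid and write $G=G_{t_\varepsilon}$. By Lemma 2, $\|\theta^0-\theta^*\|\le1/8$ and $\|\theta^0\|_0\le Ck$. An output $\theta$ exists by compactness. It satisfies $\|\Delta\|\le1$ and
$$G(\Delta)=\lambda\zeta+a(\theta-\theta^0),\qquad a\ge0 .$$
Here $a=0$ unless $\|\theta-\theta^0\|=1/2$, in which case $\langle\theta-\theta^0,\Delta\rangle<0$. Consequently $\langle G(\Delta),\Delta\rangle\le\lambda\sqrt k\|\Delta\|$, and $|G(\Delta)_j|\ge\lambda$ on $\operatorname{supp}\theta\setminus\operatorname{supp}\theta^0$.

With $d=|S\cup\operatorname{supp}\theta|$, Lemma 1(c) and (4) give
$$\|\Delta\|\le C(\lambda\sqrt k+\sqrt{d\ell/n}),\qquad\lambda\sqrt{(d-Ck)_+}\le C(\|\Delta\|+\sqrt{d\ell/n}).$$
Thus $d\le Ck$ and $\|\Delta\|\le C\lambda\sqrt k\le\min\{\rho,1/8\}$, so $a=0$.

Step 1 of Section A.4 shows that $\tilde\theta$ is correct. Inequality (9) now holds without its last term, so $\theta=\tilde\theta$. By Lemma 1(b), the band contains at most $Cn\eta$ residuals. □

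### A.7 Proof of Theorem 4

**Part (a).** Let $O$ be the corrupted set, and let $r^\circ=e+X\Delta$ be the clean residual. The ratio $o/n$ is small, and $\Delta$ is sparse enough for Lemma 1(a). At least $\varepsilon n/2$ uncorrupted residuals have magnitude at least $t$, so $t\le C(1+\|\Delta\|)$.

Define $Q$ as in Lemma 2, using the weights $b_i1\{i\notin O\}$. Lemma 1(a) still gives $\|\Delta\|\le CQ$. Since $|b_ir_i|\le t$, the argument for (6) gives
$$Q^2/2\le1+2\lambda\sqrt k\|\Delta\|+C\sqrt{o/n}\,(1+\|\Delta\|)\|\Delta\| .$$
Hence $\|\Delta\|\le R$ and $t\le t_2$, for $R$ and $t_2$ chosen large enough. At least $n/3$ uncorrupted residuals have magnitude at most $t$, so $t\ge t_1$.

The bounded numbers $b_ir_i$ and $\varphi_{t'}(r_i^\circ)$ agree unless $i\in O$ or $r_i^\circ$ lies in the band. By Lemma 1(b), the fine bounds of Lemma 2, including (5), hold with $\eta+o\ell/n$ in place of $\eta$. This is a small multiple of $\lambda$, so Section A.4 applies unchanged.

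**Part (b).** Let $\beta=C_1k^{-3/4}$. Given $X_i$, the adversary maximally couples $y_i$ with a variable of law $N(\langle X_i,\theta^*\rangle+\beta Z_i,1)$ and reports the latter. Each label changes with probability at most $\beta$. So at most $2\beta n$ labels change, with probability at least $1-1/n$.

The reported labels are $X\theta^*+e'$, where $e'=\beta z+e''$ and $e''$ is standard normal and independent of $X$. Put $z'=z-\beta e''$. Then $z'$ is independent of $e'$, and $z=(z'+\beta e')/(1+\beta^2)$. Replacing the column $z$ by $z'/\sqrt{1+\beta^2}$ gives a clean instance of the hard design with noise $e'$.

A correct KKT point of the corrupted instance satisfies the stationarity conditions of this clean instance in the coordinates $S$ and $W$. The proof of Theorem 2(a) therefore forces $\lambda\le Ck^{-3/4}$.

For the clean instance, the last coordinate of $\Gamma_{t'}(\delta)$ vanishes. So (11) gives $z'^\top Br/n=O(\omega+\eta)=O(k^{-3/4})$, while (12) gives $e'^\top Br/n=\mu_*+o(1)$. For large $C_1$,
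$$z^\top Br/n\ge\beta\mu_*/2-Ck^{-3/4}>\lambda,$$
which contradicts (2). □

## B Auxiliary Lemmas and Proofs

*Proof of Lemma 1.* The bound on $\|e\|$ is a chi-square tail bound. For (a), fix a support of size $d$. With probability at least $1-2e^{-x}$, the corresponding submatrix has operator norm at most $C(\sqrt n+\sqrt{d+x})$. With the same probability, the empirical frequencies of the sets $\{|\langle\cdot,v\rangle|\ge\alpha\}$, which have VC dimension $O(d)$, are uniformly accurate to $C\sqrt{(d+x)/n}$. See Vershynin (2018, Chapters 4 and 8). Take $x=Cd\ell$ and a union bound over supports and over $d$.

For (b)–(d), first fix all the parameters.

For (b), given $X_i$, the event $||r_i|-t|\le h$ has probability at most $2h$. So $Y_i=1\{||r_i|-t|\le h\}(1+\langle X_i,v\rangle^2)$ satisfies $Ee^{cY_i}\le1+Ch$. Chernoff's bound gives $\sum_iY_i\le C(nh+x)$ with probability at least $1-e^{-x}$. Similarly, the sum over a fixed $O$ is at most $C(|O|+x)$, and there are at most $n^{|O|}$ sets of each size.

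For (c), the summands are sub-Gaussian because $\varphi_t$ is bounded. The deviation is at most $C\sqrt{x/n}$ with probability at least $1-2e^{-x}$.

For (d), the summand $Y=\varphi_t'(r_i)\langle X_i,v\rangle^2$ has mean in $[c,C]$. It satisfies $E|Y|^j\le j!\,C^j\eta^{1-j}$ for $j\ge2$. Bernstein's inequality bounds the deviation by $C(\sqrt{x/(n\eta)}+x/(n\eta))$. For $x\le CDk\ell$, this is small once $A$ is large relative to $D$.

Now take a net of mesh $(np)^{-5}$ for $(\Delta,v,t,h)$. Its log-cardinality is at most $Cd\ell$, so we may take $x=Cd\ell$, adding $C|O|\ell$ for the sums over $O$. Work on the event $\max_{i,j}|X_{ij}|\le C\sqrt\ell$. Passing to the net widens the interval in (b) by $O(1/n)$. It changes every other average by $O(1/n)$, because $\eta\ge1/n$. Omitting one sample affects none of these estimates. □

**Lemma 4.** *The hard design has $\Sigma=I$, and satisfies the sub-Gaussian condition and Assumption 1 with absolute constants.*

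*Moreover, let $g$ be standard normal and jointly Gaussian with $U$, with correlation $\tau\in(0,1)$. Let $H:[0,\infty)\to[0,1]$ be nonincreasing, equal to $1$ on $[0,a_1]$ and equal to $0$ on $[a_2,\infty)$, where $0<a_1<a_2$. Then*
$$E[W\,g\,H(|g|)]\ge c(a_1,a_2)\,\tau^3 .$$

*Proof.* The covariance follows from $E|U|=\sqrt{2/\pi}$. Sub-Gaussianity holds because $W$ is a bounded variable plus a Gaussian one.

Every unit projection of the design has the law of $x_1U+x_2W+x_3Z$ for some unit $x\in\mathbb R^3$. None of these laws has an atom at zero. By compactness, there is an absolute $\alpha\le1/4$ such that each gives mass at least $3/4$ to $\{|\cdot|\ge\alpha\}$. This proves Assumption 1.

Let $\beta=\tau/\sqrt{1-\tau^2}$ and $q(x)=2x^{-1}\int_0^{\beta x}f$. The function $q$ is strictly decreasing, and $E[\operatorname{sign}(U)\mid g]=g\,q(|g|)$. Since $E[Wg]=0$,
$$\sqrt{1-2/\pi}\;E[W\,g\,H(|g|)]=\operatorname{Cov}(q(T),H(T)),$$
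where $T$ has density $2x^2f(x)$ on $(0,\infty)$. Both functions are nonincreasing, so this covariance is at least
$$P(T\le a_1)\,P(T\ge a_2)\,\big(q(a_1)-q(a_2)\big).$$
The last factor is positive and continuous in $\beta$. It is asymptotic to $f(0)(a_2^2-a_1^2)\beta^3/3$ as $\beta\to0$, and tends to $1/a_1-1/a_2$ as $\beta\to\infty$. Hence it is at least $c\min\{\beta^3,1\}\ge c\tau^3$. □
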